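# Sharp Thresholds for Region and Width Selection in Bayesian Scalar-on-Image Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The soft-thresholded Gaussian process (STGP) prior and the spatially varying neural network (SV-NN) prior select image regions through the exact zeros of posterior draws. Posterior consistency does not show that these zeros are in the right place. We determine when they are. We consider a Matérn kernel of integer Sobolev order $m>d$, well-conditioned Gaussian images on a $d$-dimensional domain, and a finite true network with weights of smoothness $\beta\in(d/2,m)$. Let $\upsilon_n$ be the threshold, $V_n=n^{d/(2m)}$ and $B_n=n^{1-\beta/m}$. For tanh networks of unknown width, the posterior recovers the number of hidden units and the signed region of each, for every truth and design, if and only if $V_n+B_n\ll\upsilon_n^2\ll n$. For known width, and for linear regression, the condition is $B_n\ll\upsilon_n^2+V_n\ll n$. Sufficiency of the first condition extends to ReLU networks, binary responses and growing width. When the threshold is too low, the posterior can select a null region of positive volume or activate redundant units. The first failure contradicts the sign consistency theorem stated for the STGP prior. When selection is consistent, the usual Bayesian false discovery rule is asymptotically valid and has full power.

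## 1. Introduction

A main purpose of scalar-on-image regression is to find the parts of an image that affect an outcome. In neuroimaging, the map of selected voxels is often the scientific result. Accurate estimation does not guarantee an accurate map, because a coefficient function can be arbitrarily close to the truth and still be nonzero everywhere.

Kang et al. (2018) introduced the STGP prior, which sets a Gaussian field to zero wherever its magnitude is below a threshold. Wu et al. (2025) used independent STGPs as the input weights of a shallow network. Their SV-NN prior is meant to select regions and to determine the network structure automatically. Regions are reported by applying a Bayesian false discovery rate (FDR) rule to the posterior inclusion probabilities (PIPs).

The available theory does not justify this procedure. Wu et al. (2025) prove consistency for the regression function and for a continuous measure of voxel importance. They also prove a screening property, but a posterior that includes every voxel has that property too. For the linear model, Kang et al. (2018, Theorem 3 of the arXiv version) state posterior sign consistency with a fixed threshold. We show that this statement is false.

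Other selection results concern different priors. Hard-thresholded processes have been studied for image-valued responses whose effects jump away from zero (Shi and Kang, 2015; Li et al., 2024). Zhu et al. (2026) give sufficient conditions for region selection in a functional single-index model, using a spike-and-slab prior on spline features. For vector predictors, Narisetty and He (2014) obtain selection consistency from priors that depend on the sample size, and Jiang and Tokdar (2021) obtain it from Gaussian small-ball estimates. Shrinkage bias is also known to make the Lasso select correlated null variables (Zhao and Yu, 2006).

In this paper, we give necessary and sufficient conditions for selection with the STGP and SV-NN priors. Three contributions to the log marginal likelihood compete. Raising a latent field to the threshold costs $\upsilon_n^2$ times a capacity. Resolving its fine-scale fluctuations costs a multiple of $V_n$. Representing the roughness of the truth costs up to a multiple of $B_n$. The outcome is as follows.

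| Setting | Consistent for all truths and designs if and only if | With a fixed threshold |
|---|---|---|
| Linear model, or tanh network of known width | $B_n\ll\upsilon_n^2+V_n\ll n$ | Holds exactly when the prior is rougher than the truth |
| tanh network of unknown width | $B_n+V_n\ll\upsilon_n^2\ll n$ | Never holds |

In the second regime we also identify the limit of the posterior. Each active latent field, divided by the threshold, converges to the solution of an obstacle problem.

Several tools come from earlier work. Capacities govern high excursions of Gaussian fields (Adler et al., 2014). Differencing separates ridge functions (Diaconis and Shahshahani, 1984), and complex poles separate tanh units (Fukumizu, 1996). Our analysis of the obstacle problem uses a theorem of Ambrosio et al. (2020).

Section 2 describes the model and prior. Section 3 states the main results. Section 4 applies them to PIPs, and Section 5 concludes. All proofs are in Appendix A.

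## 2. Method

### 2.1 Bayesian scalar-on-image regression

Divide $\mathcal B=[0,1]^d$ into $p$ congruent cubes with centers $s_1,\dots,s_p$. For an image $X\in\mathbb R^p$ and a function $\phi$ on $\mathcal B$, write
$$X[\phi]=p^{-1/2}\sum_{j=1}^p\phi(s_j)X(s_j).$$
This is the normalization of Kang et al. (2018). The data $\mathbf D_n$ are $n$ independent copies of $(X,Y)$. The response is either Gaussian, $Y=f(X)+\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,1)$, or binary with logit $f(X)$.

### 2.2 Prior Specifications

Let $T_\upsilon(x)=\operatorname{sgn}(x)(|x|-\upsilon)_+$. The prior $\Pi$ on $\theta=(a_k,G_k)_{k\le K}$ is given by
$$f_\theta(X)=\sum_{k=1}^Ka_k\,h(X[\phi_k]),\qquad\phi_k=T_\upsilon G_k,\qquad a_k\sim\mathcal N(0,\sigma^2).\tag{1}$$
The $G_k$ are centered Gaussian fields, and all components are independent. Wu et al. (2025) take $\sigma=\sigma_\zeta/K$. The threshold $\upsilon=\upsilon_n$ is at least a fixed $\upsilon_0>0$.

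We consider the *ReLU model*, the *tanh model* and the *linear model*. The last has $K=1$, $a_1=1$ and $h(t)=t$, and conditions on $\sigma$ are then omitted. A unit is *live* if $\phi_k(s_j)\ne0$ for some $j$.

## 3. Theory

Let $\mu$ be the uniform distribution on the voxel centers, with inner product $\langle\cdot,\cdot\rangle_\mu$ and norm $\|\cdot\|_\mu$. The norm $\|\cdot\|_\infty$ is taken over $\mathcal B$. For functions of $X$, $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to the law of $X$. Put $q(\phi,\psi)=E(X[\phi]X[\psi])$. We write $\mathcal C^\beta$ for the Hölder–Zygmund space, and fix $0<\beta<m$.

**Condition 1** *The truth is $f^*=\sum_{k=1}^ra_k^*h(X[\phi_k^*])$, with $r\ge1$ and $a_k^*\ne0$. In the linear model $r=a_1^*=1$. The $\phi_k^*$ are nonzero and no two are proportional. On $\mathcal B$ we have $\phi_k^*=T_{\upsilon_0}w_k$, where $w_k\in\mathcal C^\beta(\mathbb R^d)$ has compact support and $\{s\in\mathcal B:|w_k(s)|=\upsilon_0\}$ is Lebesgue null.*

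The true regions $R_k=\{s\in\mathcal B:\phi_k^*(s)\ne0\}$ may overlap. The effects decay continuously to zero, so there is no minimum signal strength.

**Condition 2** *We have $p\ge n$ and $X\sim\mathcal N(0,\Sigma_n)$, with eigenvalues bounded away from zero and infinity.*

**Condition 3** *The $G_k$ are Matérn fields with reproducing kernel Hilbert space $H=H^m(\mathbb R^d)$ and $\langle g,g'\rangle_H=\int g\,(1-\Delta)^mg'$, for an integer $m>d$.*

The prior paths have smoothness $\alpha=m-d/2>d/2$. Define
$$\ell=n^{-1/(2m)},\quad V_n=n\ell^{2\alpha}=\ell^{-d},\quad B_n=n\ell^{2\beta},\quad\Gamma_n=\upsilon^2+V_n+B_n,\quad\delta_n=\sqrt{\Gamma_n/n}.$$
We use two regimes.

**Condition 4** *We have $V_n+B_n=o(\upsilon^2)$ and $\upsilon^2=o(n)$. The width $K\ge r$ and the scale $\sigma=O(1)$ may depend on $n$, with $\log K+\sigma^{-2}=o(\upsilon^2)$.*

**Condition 5** *The model is tanh or linear, the response is Gaussian, $K=r$, $\sigma$ is fixed, and $\upsilon^2=o(n)$.*

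With $\sigma=\sigma_\zeta/K$, Condition 4 allows every width $r\le K=o(\upsilon)$.

Set $\operatorname{Err}(\theta)=1$ unless exactly $r$ units are live. Otherwise set
$$\operatorname{Err}(\theta)=\min\mu\{s:\operatorname{sgn}(\pm\phi_k(s))\ne\operatorname{sgn}\phi_k^*(s)\text{ for some }k\le r\}.$$
The minimum is over labelings of the live units and one sign per unit, with no sign change in the linear model. The posterior is *selection consistent* if $E(\operatorname{Err}\mid\mathbf D_n)\to0$ in probability. Deterministic sets of parameters are *typical* if their posterior probability tends to one in probability. All results also hold along subsequences of $n$.

### 3.1 Capacity of a Region

Let $\mathcal K_k$ consist of the $g\in H$ such that
$$g=\operatorname{sgn}\phi_k^*+c\phi_k^*\ \text{ on }R_k,\qquad|g|\le1\ \text{ on }\mathcal B\setminus R_k.\tag{2}$$
Here $c=0$ in the tanh and linear models. In the ReLU model any $c\ge0$ is allowed, because the scale of a unit is not identified.

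**Lemma 1** *Under Conditions 1 and 3, $\mathcal K_k$ has a unique element $e_k$ of minimal norm. The contact set $Z_k=\{s\in\mathcal B\setminus R_k:|e_k(s)|=1\}$ is compact and Lebesgue null.*

We call $\operatorname{Cap}_k=\|e_k\|_H^2$ the capacity of unit $k$. By Lemma 1, the cheapest way to activate $R_k$ activates no additional volume.

### 3.2 Posterior Localization

Let $L_\theta$ be the likelihood ratio against the truth, and $d_H$ the Hellinger distance for one observation. Put $\mathfrak m(\mathcal A)=\int_{\mathcal A}L_\theta\,d\Pi$, and let $\mathfrak m$ be the total integral. Let $\mathbb H_1$ and $\mathbb B_1$ be the unit balls of $H$ and $C(\mathcal B)$.

**Lemma 2** *Assume Conditions 1–3 and either Condition 4 or 5. With probability tending to one,*
$$\log\mathfrak m\ge-\frac{\upsilon^2}2\sum_{k=1}^r\operatorname{Cap}_k-C\big(\upsilon\sqrt{B_n}+B_n+V_n+\sigma^{-2}\big).\tag{3}$$
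*There are a constant $M$ and typical sets $\Theta_n$ with $\sup_{\Theta_n}d_H(f_\theta,f^*)\to0$, on which at most $M$ units are live and*
$$|a_k|\le M\sqrt{\Gamma_n},\qquad G_k\in M\sqrt{\Gamma_n}\,\mathbb H_1+\Gamma_n^{-\alpha/d}\mathbb B_1\quad\text{for all }k.\tag{4}$$

The exact leading constant in (3) is what excludes extra units. The next lemma shows that no true unit is missed. Put $t_k=q(\phi_k,\phi_k)^{1/2}$, and define $t_k^*$ likewise.

**Lemma 3** *In the setting of Lemma 2, let $\theta_n\in\Theta_n$. Every subsequence has a further subsequence along which, after relabeling, units $1,\dots,r$ are live and*
$$\|\pm\phi_k/t_k-\phi_k^*/t_k^*\|_\mu\to0\qquad(k\le r).$$
*Under Condition 4, in the tanh and linear models, these units can be chosen with $t_k=o(\upsilon)$.*

Now consider the tanh and linear models with $r$ live units. A labeling includes the symmetries $(a_k,G_k)\mapsto(-a_k,-G_k)$ in the tanh model. Write $v=(b,v_1,\dots,v_r)$, where $b=a-a^*$ and $v_k=\phi_k-\phi_k^*$, so that $b=0$ in the linear model. Put $|v|^2=|b|^2+\sum_k\|v_k\|_\mu^2$. The difference $F_v=f_\theta-f^*$ has linearization
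$$D_v=\sum_k\big\{b_kh(X[\phi_k^*])+a_k^*h'(X[\phi_k^*])X[v_k]\big\}.$$

**Lemma 4** *In the setting of Lemma 2, let the model be tanh or linear and the response Gaussian.*

*(a) Uniformly in $v$ and large $n$, $\|D_v\|_2\asymp|v|$.*

*(b) For some $M$, the posterior probability that exactly $r$ units are live and no labeling has $|v|\le M\delta_n$ tends to zero.*

*(c) Suppose $\delta_n^2=o(\ell^d)$, and fix a compact subset of $R_k$. For large $n$, every $\theta\in\Theta_n$ with $|v|\le M\delta_n$ has $\operatorname{sgn}\phi_k=\operatorname{sgn}\phi_k^*$ on that subset.*

### 3.3 Selection Consistency

**Theorem 1** *Assume Conditions 1–4, with any of the three models and either response. The posterior is selection consistent. Moreover, for each $\eta>0$ the following hold on typical sets, after relabeling.*

*(a) Exactly $r$ units are live.*

*(b) $\|\pm G_k/\upsilon-e_k\|_\infty<\eta$ for $k\le r$.*

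*(c) Unit $k$ selects no voxel at distance $\eta$ or more from $R_k\cup Z_k$.*

The choice $\upsilon^2=n/\log n$ works for all $\beta$ at once. A smaller threshold gives better estimation. If $\beta=\alpha$ and $\upsilon^2/V_n\to\infty$ slowly, the rate in Lemma 4(b) is $n^{-\beta/(2\beta+d)}$ up to an arbitrarily slowly growing factor.

Low thresholds require a different argument. Define the linearized likelihood ratio
$$\tilde L(v)=\exp\sum_{i=1}^n\big\{\varepsilon_iD_v(X_i)-\tfrac12D_v(X_i)^2\big\}.$$

**Lemma 5** *Consider the tanh or linear model with Gaussian response, Condition 2 and $\delta_n\to0$. The true units need not be distinct. Let $\pi_n$ be deterministic subprobability measures on $\{|v|\le M\delta_n\}$, and let $\gamma,M'>0$. With probability tending to one, each of $\int L\,d\pi_n$ and $\int\tilde L\,d\pi_n$ is at most $e^{\gamma\Gamma_n}$ times the other, plus $e^{-M'\Gamma_n}$.*

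A false positive with a small effect forces the latent field to stay close to the threshold. This is unlikely on a set of positive volume.

**Lemma 6** *Assume Condition 3 and $p\ge n$. For $M,\eta>0$ there is $c>0$ such that, for large $n$ and all deterministic $g$ and $\upsilon$,*
$$\Pi\Big(\mu\big\{\big||g+G_1|-\upsilon\big|\le M\ell^\alpha\big\}\ge\eta\Big)\le e^{-cV_n}.$$

**Theorem 2** *Assume Conditions 1–3 and 5, and let $\beta>\alpha$. Then the posterior is selection consistent. In particular, the threshold may be fixed.*

### 3.4 Failure of Selection and the Sharp Threshold

Let $s^{(1)}$ be the first coordinate of $s$, and let $\iota$ be reflection in $\{s^{(1)}=1/2\}$. For $0<\rho<1$, the *mirror design* is defined by
$$q(\phi,\psi)=\langle\phi,\psi\rangle_\mu+\rho\langle\phi,\psi\circ\iota\rangle_\mu.$$
It correlates each voxel with its counterpart in the other half of the image. Its eigenvalues are $1\pm\rho$.

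**Theorem 3** *Assume Conditions 2, 3 and 5, with $K=1$ and the mirror design. Let $d/2<\beta\le\alpha$ and $A<\infty$. There is a truth satisfying Condition 1, supported in $\{s^{(1)}<1/2\}$, with the following property. If $\upsilon^2\le AB_n$ for large $n$, then for some $\eta>0$,*
$$\Pi\big(\mu\{s:s^{(1)}>1/2,\ \phi_1(s)\ne0\}\ge\eta\ \big|\ \mathbf D_n\big)\to1\quad\text{in probability}.$$

Thus an arbitrarily weak correlation can produce a false region of positive volume. Take the linear model with $d\in\{1,3\}$, $p=n^d$, $m$ large and $\lceil d/2\rceil<\beta\le\alpha$. The example then satisfies Conditions 1–5 of Kang et al. (2018, arXiv version), and the same truth works for every fixed threshold. This contradicts their Theorem 3. It does not conflict with their $L^1$ consistency theorem.

Spare units cause a second failure, even when the truth is smooth.

**Theorem 4** *Assume Conditions 1–3, with the tanh model, Gaussian response, $r=1$ and $\beta>\alpha$. Fix $K\ge2$ and $\sigma$. There is $c>0$, not depending on $a_1^*$, such that if*
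$$\limsup\upsilon^2/V_n<c|a_1^*|^{d/m},$$
*then the posterior probability that at least two units are live tends to one.*

The reason is that two copies of a unit average out the roughness of the prior, which raises the marginal likelihood. Together, the four theorems give our main result.

**Theorem 5** *Assume Condition 3, a Gaussian response, fixed $\sigma$ and $d/2<\beta<m$.*

*(a) In the linear model, or the tanh model with $K=r$, the posterior is selection consistent for all truths and designs satisfying Conditions 1 and 2 if and only if*
$$B_n=o(\upsilon_n^2+V_n)\quad\text{and}\quad\upsilon_n^2=o(n).$$

*(b) In the tanh model with fixed $K\ge2$, it is selection consistent for all such designs and truths with $r\le K$ if and only if*
$$B_n+V_n=o(\upsilon_n^2)\quad\text{and}\quad\upsilon_n^2=o(n).$$

## 4. Bayesian Inference

Let $R=\bigcup_kR_k$. The PIP of voxel $j$ is $\mathfrak p_j=\Pi(\max_k|\phi_k(s_j)|>0\mid\mathbf D_n)$. Fix a level $\gamma\in(0,1)$ and order the voxels by decreasing PIP, breaking ties arbitrarily. The rule of Morris et al. (2008), used by Wu et al. (2025), selects the longest initial segment on which the average of $1-\mathfrak p_j$ is at most $\gamma$.

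**Corollary 6** *In the setting of Theorem 1 or 2, $p^{-1}\sum_j|\mathfrak p_j-1_R(s_j)|\to0$ in probability. The false discovery proportion of the rule is at most $\gamma+o_P(1)$, and the rule selects a fraction $1-o_P(1)$ of the voxels in $R$.*

## 5. Conclusion

The threshold determines whether the zeros of an STGP posterior can be trusted. Above $(V_n+B_n)^{1/2}$ and below $n^{1/2}$, the posterior finds both the hidden units and their regions. With a fixed threshold, a guarantee over all truths and designs requires a known width and a prior rougher than the truth. This agrees qualitatively with the simulations of Wu et al. (2025), in which small thresholds select every pixel and large ones lose a true region.

The scope of our results differs from theirs. We treat finite true networks, Gaussian images and Matérn kernels of integer order. We do not cover infinite-width truths or the modified squared exponential kernel used in their experiments. For ReLU networks and binary responses we prove sufficiency only.

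## Appendix A. Proofs

We drop the index $n$ from $V_n,B_n,\Gamma_n,\delta_n$. "With high probability" means with probability tending to one. We use the following standard facts.

**(F1) Gaussian fields** (van der Vaart and van Zanten, 2008, 2011). For $g\in H$ and $0<\epsilon\le1$,
$$\Pi(\|G_1-g\|_\infty\le\epsilon)\ge\exp\big(-\tfrac12\|g\|_H^2-C\epsilon^{-d/\alpha}\big),\qquad\log N(\epsilon,\mathbb H_1,\|\cdot\|_\infty)\le C\epsilon^{-d/m}.$$
For any centered Gaussian element $G$ of a separable Banach space, with the corresponding unit balls, Borell's inequality states
$$P(G\notin t\mathbb H_1+\epsilon\mathbb B_1)\le1-\Phi\big(t+\Phi^{-1}\{P(\|G\|\le\epsilon)\}\big).$$
Anderson's inequality states that translation does not increase the centered Gaussian measure of a symmetric convex set.

**(F2) Posteriors** (Ghosal et al., 2000, Sections 7 and 8).

(a) We have $E\,\mathfrak m(\mathcal A)=\Pi(\mathcal A)$.

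(b) If $\|f_\theta-f^*\|_4\le\epsilon\le1$ on $\mathcal A$, then Jensen's and Chebyshev's inequalities give
$$\log\mathfrak m(\mathcal A)\ge\log\Pi(\mathcal A)-\tfrac n2\sup_{\mathcal A}\|f_\theta-f^*\|_2^2-O_P(\sqrt n\,\epsilon).$$

(c) Suppose $\mathfrak m\ge e^{-C\Gamma}$ with high probability. Sets of prior mass at most $e^{-(C+1)\Gamma}$ have vanishing posterior mass. If a set is covered by $e^{C\Gamma}$ Hellinger balls of radius $\rho_n\ge\delta$, then its part where $d_H(f_\theta,f^*)>M\rho_n$ has vanishing posterior mass for large $M$.

For both responses, $d_H(f,f')\le C\|f-f'\|_2$, and $d_H(f,f^*)\to0$ implies $f(X)-f^*(X)\to0$ in probability. For the Gaussian response, $d_H^2(f,f')\asymp E\min\{1,(f-f')^2\}$.

**(F3) Voxels.** The mesh $p^{-1/d}$ is $o(\ell)$, and $\mu$ converges weakly to Lebesgue measure. So $\limsup\mu(E)\le|E|$ for closed $E$. By Condition 1 and Chebyshev's inequality, $\|\psi_n-\phi_k^*\|_\mu\to0$ therefore implies
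$$\mu\{s\in R_k:\operatorname{sgn}\psi_n\ne\operatorname{sgn}\phi_k^*\}\to0.$$

### A.1 Proof of Lemmas

#### A.1.1 Proof of Lemma 1

Drop the index $k$. The sets $\{\phi^*>0\}$ and $\{\phi^*<0\}$ have disjoint closures, so $\mathcal K$ contains a smooth function. It is closed and convex, which gives existence and uniqueness of $e$, together with
$$\langle e,g-e\rangle_H\ge0\qquad(g\in\mathcal K).\tag{5}$$
The set $Z$ is compact because $e$ is continuous. Both $\partial\mathcal B$ and $\bar R\setminus R$ are null. By symmetry it suffices to show that $E=\{e=1\}\cap U$ is null, where $U=\{s\in(0,1)^d\setminus\bar R:e(s)>0\}$.

For $0\le\psi\in C_c^\infty(U)$ and small $t>0$, we have $e-t\psi\in\mathcal K$. By (5), $(1-\Delta)^me=-\nu$ on $U$ for a nonnegative Radon measure $\nu$. Put $u_i=(1-\Delta)^ie$. For $i<m$, $u_i$ is locally a Bessel potential of a finite measure plus a smooth function. Thus $u_i\in L^1_{\rm loc}(U)$, and $\Delta u_i=u_i-u_{i+1}$ is a measure.

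Theorem 1.1 of Ambrosio et al. (2020) states that if $u\in L^1_{\rm loc}$ and $\Delta u$ is a locally finite measure, then the absolutely continuous part of $\Delta u$ vanishes almost everywhere on each level set of $u$. The case $d=1$ follows by adding a dummy variable.

Starting from $u_0=1$ on $E$, induction gives $u_i=1$ almost everywhere on $E$ for $i<m$. One more step shows that the absolutely continuous part of $-\nu$ has density one on $E$. Since $\nu\ge0$, we get $|E|=0$. ∎

#### A.1.2 Proof of Lemma 2

A smooth Fourier cutoff at frequency $1/\ell$ gives $w_{k,n}$ with $\|w_{k,n}-w_k\|_\infty\le C\ell^\beta$ and $\|w_{k,n}\|_H\le C\sqrt B$. Let $c_k$ be the constant in (2) for $e_k$. If $c_k=0$, put
$$\bar w_k=(\upsilon-\upsilon_0)e_k+w_{k,n},\qquad\bar a_k=a_k^*.\tag{6}$$
Since $T_\upsilon\{(\upsilon-\upsilon_0)e_k+w_k\}=\phi_k^*$, we have $\|T_\upsilon\bar w_k-\phi_k^*\|_\infty\le C\ell^\beta$. If $c_k>0$, the model is ReLU. We then put $\bar w_k=\upsilon e_k$ and $\bar a_k=a_k^*/(c_k\upsilon)$, which reproduces the true unit exactly.

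Consider the event that $\|G_k-\bar w_k\|_\infty\le\ell^\alpha$ and $|a_k-\bar a_k|\le1/n$ for $k\le r$, and no other unit is live. On it, $\|f_\theta-f^*\|_4\le C(\ell^\alpha+\ell^\beta)$. Under Condition 4, each unit is live with prior probability at most $e^{-c\upsilon^2}$, and $Ke^{-c\upsilon^2}\to0$. Now (F1) and (F2b) give (3). In particular, $\mathfrak m\ge e^{-C\Gamma}$ with high probability.

Under Condition 4, more than $M$ units are live with prior probability at most $(Ke^{-c\upsilon^2})^M$. In either regime, (F1) shows that (4) fails with probability at most $CKe^{-cM^2\Gamma}$ for large $M$. By (F2c), both events can be discarded.

By (F1), the fields in (4) are covered by $e^{C\Gamma}$ uniform balls of radius $2\Gamma^{-\alpha/d}$. Discretizing the at most $M$ live output weights adds $O(\log n)$ to the entropy. The networks are therefore covered by $e^{C\Gamma}$ balls of $L^2$ radius $C\Gamma^{1/2-\alpha/d}$. This radius tends to zero, so (F2c) completes the proof.

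We also record that, if the live output weights are bounded, the covering radius improves to $C\Gamma^{-\alpha/d}\le C\delta$. ∎

#### A.1.3 Proof of Lemma 3

In the linear model $X[\phi_1-\phi_1^*]\to0$ in probability, and the claim follows.

Otherwise, represent the live variables $X[\phi_k]/t_k$ and the true variables $X[\phi_j^*]/t_j^*$ as $\langle u_{k,n},x\rangle$ and $\langle u^*_{j,n},x\rangle$. Here $x$ is standard normal in $\mathbb R^{M+r}$ and the directions are unit vectors. Pass to a subsequence on which the number of live units is constant, the directions and the $t_j^*$ converge, and each $t_k/\upsilon$ converges in $[0,\infty]$. By Conditions 1 and 2, $\lim t_j^*>0$ and the limits $u_j^*$ are pairwise nonparallel. As a function of $x$, $f_{\theta_n}-f^*$ tends to zero locally in Lebesgue measure.

In the tanh model under Condition 4, call a unit *saturated* if $\lim t_k/\upsilon>0$. In all other cases no unit is saturated. Choose a closed ball that avoids the hyperplanes $u_k^\perp$ of the saturated units, centered at zero if there are none. On this ball, each saturated unit is constant up to an error $O(\upsilon e^{-c\upsilon})$.

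Fix $j$, and suppose that no unsaturated unit has limit direction $\pm u_j^*$. Consider the unsaturated units and the true units other than $j$. For each, choose a vector $y_{i,n}$ orthogonal to its direction with $\langle y_{i,n},u^*_{j,n}\rangle=1$. These vectors can be chosen convergent. Add $y_{0,n}=u^*_{j,n}$, and let $N$ be their total number.

Apply the $N$ difference operators with steps $ty_{i,n}$ to $f_{\theta_n}-f^*$. They annihilate all those units and all constants. For small $t$ they preserve convergence in measure on the concentric ball of half the radius. In the limit, all small-step $N$th differences of $h$ vanish on an open interval, which contains zero in the ReLU model. Hence $h$ is a polynomial there, a contradiction.

So each $u_j^*$ is, up to sign, the limit direction of an unsaturated unit, and these units are distinct. Condition 2 turns convergence of directions into the stated convergence. ∎

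#### A.1.4 Proof of Lemma 4

We use the following independence property. Suppose the vectors $\omega_k$ are nonzero, $\omega_k\ne\pm\omega_l$ for $k\ne l$, and
$$\sum_k\big\{b_k\tanh\langle\omega_k,x\rangle+\langle y_k,x\rangle\tanh'\langle\omega_k,x\rangle\big\}\equiv0.\tag{7}$$
Then all $b_k$ and $y_k$ vanish. Indeed, for generic $x$ the numbers $|\langle\omega_k,x\rangle|$ are positive and distinct. Replace $x$ by $zx$ with $z$ complex. The poles nearest to zero belong to a single $k$. Their double and simple parts give $\langle y_k,x\rangle=0$ and then $b_k=0$. Remove this term and repeat.

(a) The upper bound and the linear case are immediate. Suppose $|v_n|=1$ and $\|D_{v_n}\|_2\to0$. Represent the variables $X[\phi_k^*]$ and $X[v_{n,k}]$ in $\mathbb R^{2r}$ and take a convergent subsequence. The limit is a nontrivial identity (7), which is impossible.

(b) We first show that $|v|\to0$, for a suitable labeling, along any sequence in $\Theta_n$ with $r$ live units. Only the tanh model needs proof. Lemma 3 matches the fitted and true units bijectively.

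Fix $k$. Apply the preceding difference operators with $t=1$ and $N=2r-1$, so as to annihilate all units except the $k$th fitted and true ones. The differenced true unit converges to a nonconstant analytic function. If $t_k\to\infty$, the differenced function $h(X[\phi_k])$ converges to a nonzero step function. If $t_k\to0$, then after division by $t_k^N$ it converges to the constant $\tanh^{(N)}(0)\ne0$. In neither case can its scalar multiples converge in measure to a nonconstant analytic function.

Thus $t_k$ stays in a compact subset of $(0,\infty)$, and the same identity shows that $a_k$ is bounded. Any limit network equals the limit of the true network. Property (7) then gives $|v|\to0$.

Put $S=|b|+\sum_k|X[v_k]|$, which has sub-Gaussian norm $O(|v|)$. Taylor's theorem gives
$$|F_v|+|D_v|\le CS,\qquad|F_v-D_v|\le C\min(S,S^2).\tag{8}$$
By (a), $\|F_v\|_2\asymp\|F_v\|_4\asymp|v|$ for small $v$. The Paley–Zygmund inequality gives $d_H(f_\theta,f^*)\asymp|v|$. The output weights are bounded, so the last remark in A.1.2 and (F2c) prove (b).

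(c) We prove a statement that will be used again.

> **(I)** Let $\delta^2=o(\ell^d)$ and $g_n\in M\sqrt\Gamma\,\mathbb H_1+o(1)\mathbb B_1$. Let $c_n$ be constants, $\psi$ continuous, and $O$ relatively open in $\mathcal B$. Suppose $\mu\{s\in O:|g_n-c_n-\psi|>\tau\}=o(\ell^d)$ for every small $\tau>0$. Then $g_n-c_n-\psi\to0$ uniformly on compact subsets of $O$.

On a cube of side $\ell$ in $O$, the Sobolev and Poincaré inequalities approximate $g_n-c_n-\psi$ uniformly by a polynomial of degree less than $m$. The error is at most $C\ell^\alpha\sqrt\Gamma+o(1)=C\delta\ell^{-d/2}+o(1)$, which tends to zero.

The polynomial is bounded by $2\tau$ on at least half of the grid points in the cube, and the relative mesh tends to zero. It is therefore bounded by $C(m,d)\tau$ on the cube. Otherwise rescaling, normalization and compactness would give a nonzero polynomial vanishing on a set of positive measure. This proves (I).

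Apply (I) with $g_n=G_k$, $c_n=\pm\upsilon$, $\psi=\phi_k^*$ and $O=\{\pm\phi_k^*>\tau_0\}$. On $O$, the inequality $|v_k|<\tau_0$ implies $G_k\mp\upsilon-\phi_k^*=v_k$. So Chebyshev's inequality verifies the hypothesis, and (c) follows. ∎

#### A.1.5 Proof of Lemma 5

Fix a real $t$. Integrating out the errors and using (8), we have uniformly over $|v|\le M\delta$
$$E(L/\tilde L)^t=\Big[E\exp\big\{\tfrac{t^2}2(F_v-D_v)^2-\tfrac t2(F_v^2-D_v^2)\big\}\Big]^n\le\big[Ee^{C_t\min(S^2,S^3)}\big]^n=e^{O(n\delta^3)}.$$
Since $n\delta^3=o(\Gamma)$ and $t$ is arbitrary, $P(|\log(L/\tilde L)|>\gamma\Gamma)$ is eventually below $e^{-M''\Gamma}$ for every $M''$. Also $EL^2+E\tilde L^2\le e^{C\Gamma}$. By Cauchy–Schwarz and Fubini,
$$E\int(L+\tilde L)\,1\{|\log(L/\tilde L)|>\gamma\Gamma\}\,d\pi_n\le e^{-(M'+1)\Gamma}$$
for large $n$. Markov's inequality finishes the proof. ∎

#### A.1.6 Proof of Lemma 6

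Take a smooth bump supported in $(-1/2,1/2)^d$ and equal to one at zero. Rescale it to width $t$ and normalize it in $H$. Its central value is of order $t^\alpha$ and its $L^2$ norm is of order $t^m$. Since $m$ is an integer, translates with disjoint supports are orthonormal.

Choose $t\in[C_1\ell,2C_1\ell]$ to be a multiple of the mesh. Split the voxel centers into sublattices of spacing $t$, each with at least $J=\lfloor1/t\rfloor^d\asymp V$ points. On one sublattice, place a bump at each point. The coefficients of $G_1$ along these bumps are independent standard normal variables, independent of the rest of the field.

Given the rest, the events $||g+G_1|-\upsilon|\le M\ell^\alpha$ at these points are independent. Each has probability at most $CMC_1^{-\alpha}\le\eta/4$ for large $C_1$. The fraction $U$ of these events that occur therefore satisfies $Ee^{JU}\le e^{J\eta/2}$.

The fraction over all voxels is a convex combination of the sublattice fractions. By Jensen's inequality it obeys the same bound, so it exceeds $\eta$ with probability at most $e^{-J\eta/2}$. ∎

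### A.2 Proof of Theorems and Corollary

#### A.2.1 Proof of Theorem 1

Put $C^*=\sum_k\operatorname{Cap}_k$. By (3), $\log\mathfrak m\ge-\upsilon^2\{C^*+o(1)\}/2$ with high probability.

Let $\mathcal E_n(\eta)$ be the event that, for every set $J$ of at most $M$ units, there are $g_{k,n}\in H$ with
$$\sum_{k\in J}\|g_{k,n}\|_H^2\le C^*+\eta,\qquad\max_{k\in J}\|G_k/\upsilon-g_{k,n}\|_\infty\le\eta.$$
Borell's inequality for $(G_k)_{k\in J}$ gives, for large $n$,
$$\Pi(\mathcal E_n(\eta)^c)\le(K+1)^Me^{-\upsilon^2(C^*+\eta)/2}.$$
By (F2a), $\mathcal E_n(\eta)$ is typical. The same then holds for some sequence $\eta_n\to0$.

Take any $\theta_n\in\Theta_n\cap\mathcal E_n(\eta_n)$, and let $J$ be its set of live units. It suffices to prove the conclusions along a further subsequence of any subsequence. We may thus assume that $|J|$ is constant and that Lemma 3 applies, and we absorb its signs into $G_k$. We may also assume that $g_{k,n}\rightharpoonup g_k$ in $H$. Then $G_k/\upsilon\to g_k$ uniformly on $\mathcal B$, and
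$$\sum_{k\in J}\|g_k\|_H^2\le C^*.\tag{9}$$
Every $g_k$ is nonzero, because a live unit has $\|G_k/\upsilon\|_\infty>1$.

Let $k\le r$. By Lemma 3 and (F3), the sign errors inside $R_k$ have vanishing $\mu$-measure. Every relative ball in $\{\pm\phi_k^*>0\}$ thus eventually contains a point with $\pm G_k>\upsilon$. Hence $\pm g_k\ge1$ on that set.

Moreover, $\phi_k/\upsilon\to T_1g_k$ uniformly. Lemma 3 gives $T_1g_k=c\phi_k^*$ with $c=\lim t_k/(\upsilon t_k^*)$, and $c=0$ in the tanh and linear models. Therefore $g_k\in\mathcal K_k$.

These $r$ units contribute at least $C^*$ to (9). So there is no other live unit, and $g_k=e_k$ by uniqueness. This proves (a) and (b).

On the compact set at distance at least $\eta$ from $R_k\cup Z_k$, we have $\max|e_k|<1$. This proves (c).

Finally, for each $\tau>0$ the false positives of unit $k$ eventually lie in the closed set $\{s\in\mathcal B\setminus R_k:|e_k|\ge1-\tau\}$. Its measure decreases to $|Z_k|=0$ as $\tau\to0$. By (F3), $\operatorname{Err}(\theta_n)\to0$. ∎

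#### A.2.2 Proof of Theorem 2

Here $B=o(V)$. By Theorem 1 and a subsequence argument, we may assume that $\upsilon/\sqrt V\to\lambda\in[0,\infty)$. Then $\Gamma\asymp V$ and $\delta\asymp\epsilon:=\ell^\alpha$.

Let $\mathcal T_n=\{\theta\in\Theta_n:|v|\le M\epsilon\}$, with the given labeling. By Lemmas 3 and 4, the union of its finitely many symmetric copies is typical. It suffices to work on $\mathcal T_n$.

By (F3), the sign errors inside $R_k$ vanish uniformly on $\mathcal T_n$. If the false positives of unit $k$ have measure at least $2\eta$, Chebyshev's inequality gives
$$\mu\big\{s\notin R_k:\big||G_k|-\upsilon\big|\le M\epsilon/\sqrt\eta\big\}\ge\eta.$$
Let $\mathcal F_n$ be the event that this holds for some $k$. We must show that $\mathfrak m(\mathcal F_n\cap\mathcal T_n)/\mathfrak m\to0$.

**Step 1: recentering.** Use $\bar w_k$ from (6), so that $\|\bar w_k-\upsilon e_k\|_H=o(\sqrt V)$. Put $\xi_k=G_k-\bar w_k$. Let $\Pi'$ be the prior under which the $\xi_k$ are centered Matérn fields and $a$ keeps its law. By the Cameron–Martin formula,
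$$\frac{d\Pi}{d\Pi'}=e^{-E_n-\Xi},\qquad E_n=\tfrac12\sum_k\|\bar w_k\|_H^2=O(V),\qquad\Xi=\sum_k\langle\bar w_k,\xi_k\rangle_H.$$
We claim that for every $M'$ there are sets $\mathcal G_n$ with $(\Pi+\Pi')(\mathcal G_n^c)\le e^{-M'V}$ such that:

- $\Xi\ge-o(V)$ uniformly on $\mathcal G_n\cap\mathcal T_n$;
- $\Xi=o(V)$ along any sequence in $\mathcal G_n$ with $\max_k\|\xi_k\|_\infty\to0$.

Apply Borell's inequality to $(\xi_k,\langle e_k,\xi_k\rangle_H)$ in $C(\mathcal B)\times\mathbb R$. Off a set of $\Pi'$-probability $e^{-M''V}$, this pair divided by $\sqrt V$ is within $o(1)$ of $(g_{k,n},\langle e_k,g_{k,n}\rangle_H)$, with $\|g_{k,n}\|_H$ bounded. Off another such set, $\langle\bar w_k-\upsilon e_k,\xi_k\rangle_H=o(V)$, because its variance is $o(V)$. These requirements define $\mathcal G_n$. For large $M''$, Cauchy–Schwarz gives the bound under $\Pi$.

Along a subsequence with $g_{k,n}\rightharpoonup g_k$, we get $\Xi/V\to\lambda\sum_k\langle e_k,g_k\rangle_H$. This settles the case $\lambda=0$.

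Let $\lambda>0$. On $\mathcal T_n$, we have $G_k/\upsilon\to e_k+g_k/\lambda$ uniformly. This limit lies in $\mathcal K_k$, as in A.2.1, so (5) gives $\langle e_k,g_k\rangle_H\ge0$. If instead $\|\xi_k\|_\infty\to0$, then $g_k=0$ on $\mathcal B$. Then $e_k\pm g_k\in\mathcal K_k$, and (5) gives $\langle e_k,g_k\rangle_H=0$. The claim follows.

**Step 2: integrating out the signal region.** For small $\tau>0$, put
$$P_k=\{s\in[\tau,1-\tau]^d:|w_k(s)|\ge\upsilon_0+\tau\}.$$
Choose an open $O_k\supset P_k$ with closure in $R_k\cap(0,1)^d$. Split $H$ into the closure of $C_c^\infty(O_k)$ and its orthogonal complement. Under $\Pi'$ this gives independent centered Gaussian fields with $\xi_k=\xi_k^{\rm in}+\xi_k^{\rm out}$. The first vanishes outside $O_k$, and the second satisfies $(1-\Delta)^m\xi_k^{\rm out}=0$ in $O_k$.

Whenever the signs are correct on every $O_k$, we have exactly $v=u+y$. Here $u=(0,\xi_1^{\rm in},\dots,\xi_r^{\rm in})$, $y=(a-a^*,y_1,\dots,y_r)$, and
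$$y_k=\begin{cases}\xi_k^{\rm out}+w_{k,n}-w_k&\text{on }O_k,\\T_\upsilon(\bar w_k+\xi_k^{\rm out})-\phi_k^*&\text{elsewhere}.\end{cases}$$
By Lemma 4(c), this is the case on $\mathcal T_n$.

Define $I(y)=E_u\tilde L(u+y)$ and $\mathbf y=(D_y(X_i))_{i\le n}$. Given the images, let $\Omega$ be the identity matrix plus the covariance matrix of $(D_u(X_i))_{i\le n}$. Then $I(y)$ is the ratio of the $\mathcal N(\mathbf y,\Omega)$ density to the standard normal density at $\boldsymbol\varepsilon=(\varepsilon_i)$. Thus
$$\log\frac{I(y)}{I(0)}=\mathbf y^\top\Omega^{-1}\boldsymbol\varepsilon-\tfrac12\mathbf y^\top\Omega^{-1}\mathbf y.$$
The eigenvalues of $\Omega$ are at least one, so
$$E\Big[\frac{I(y)}{I(0)}\,\Big|\,X_1,\dots,X_n\Big]=e^{\mathbf y^\top(\Omega^{-2}-\Omega^{-1})\mathbf y/2}\le1,\qquad E\Big|\log\frac{I(y)}{I(0)}\Big|\le C(\sqrt n|y|+n|y|^2).\tag{10}$$
Also, Anderson's inequality, (F1) and (F2b) give $I(0)\ge e^{-CV}$ with high probability.

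**Step 3: upper bound.** Let $\mathcal A_n$ be an event determined by the $\xi_k^{\rm out}$, with $\Pi'(\mathcal A_n)\le e^{-cV}$ for some $c\ge0$. By (10) and Markov's inequality,
$$\int_{\mathcal A_n}I(y)\,d\Pi'\le ne^{-cV}I(0)$$
with high probability. Step 1 and Lemma 5 now give, for any $\gamma>0$ and with high probability,
$$\mathfrak m(\mathcal A_n\cap\mathcal T_n\cap\mathcal G_n)\le e^{-E_n-cV+\gamma V}I(0).\tag{11}$$
The additive term in Lemma 5 is absorbed by the lower bound on $I(0)$.

**Step 4: lower bound.** We show that for each $\gamma>0$, if $\tau$ is small enough, then
$$\mathfrak m\ge e^{-E_n-\gamma V}I(0)\tag{12}$$
with probability at least $1-\gamma$ for large $n$.

For a large constant $N$, let $\mathcal A$ be the event
$$|a-a^*|\le1/n,\qquad\|\xi_k^{\rm out}\|_\infty\le2N\epsilon,\qquad\sup_{P_k}|\xi_k^{\rm out}|\le\epsilon/N\quad(k\le r).$$
By Anderson's inequality, $\|\xi_k^{\rm out}\|_\infty\le N\epsilon$ has probability at least $\exp(-CN^{-d/\alpha}V)$. By interior elliptic regularity, solutions of $(1-\Delta)^mg=0$ in $O_k$ that are bounded by $N$ form a precompact subset of $C(P_k)$. Partition this subset into finitely many cells of diameter $1/N$, independently of $n$. For $\xi_k^{\rm out}/\epsilon$, one cell carries a fixed fraction of the probability just found.

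If two independent copies lie in that cell and obey the uniform bound, their difference divided by $\sqrt2$ satisfies both bounds in $\mathcal A$. This normalized difference has the law of $\xi_k^{\rm out}$. Hence
$$\log\Pi'(\mathcal A)\ge-CN^{-d/\alpha}V-O(\log n),$$
with $C$ independent of $N$ and $\tau$.

On $\mathcal A$ and for large $n$, we have $|y_k|\le3N\epsilon$ everywhere and $|y_k|\le2\epsilon/N$ on $P_k$. Also $y_k=0$ where $|w_k|\le\upsilon_0-\tau$. The remaining points lie in a closed set whose measure tends to zero with $\tau$. Choosing $\tau$ after $N$, we get $|y|\le C\epsilon/N$.

Let $\bar I$ be the mean of $I(y)$ under $\Pi'(\cdot\mid\mathcal A)$. By Jensen's inequality, (10) and Markov's inequality, $\bar I\ge e^{-V/N}I(0)$ with probability at least $1-C/N$ for large $n$.

Now $\bar I$ is itself a marginal likelihood ratio. It belongs to the Gaussian regression of $\varepsilon_i$ on $X_i$, with regression function $D_{u+y}$, prior $\Pi'(\cdot\mid\mathcal A)$ and true function zero. Apply (F1) and (F2c) to this model. All values of $y$ lie in one ball of radius $C\epsilon$. By Lemma 4(a) and the Paley–Zygmund inequality, the Hellinger distance to zero is comparable to $\min(1,|u+y|)$. So for a large $M_1$, its posterior concentrates on the part of $\mathcal A\cap\mathcal G_n$ where
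$$|u+y|\le M_1\epsilon,\qquad\xi_k^{\rm in}\in M_1\sqrt V\,\mathbb H_1+\epsilon\mathbb B_1.$$
By (I), $\|\xi_k\|_\infty\to0$ uniformly on this set. There the signs are correct on $O_k$, so $v=u+y$, and $\Xi=o(V)$ by Step 1. Lemma 5 gives, with high probability,
$$\mathfrak m\ge e^{-E_n-V/N}\,\Pi'(\mathcal A)\,\bar I.$$
Taking $N$ large proves (12).

**Step 5: conclusion.** The event $\mathcal F_n$ is determined by the $\xi_k^{\rm out}$. Lemma 6 gives $\Pi'(\mathcal F_n)\le e^{-cV}$, with $c>0$ independent of $\tau$. For $\gamma<c/4$, (11) and (12) bound the posterior mass of $\mathcal F_n\cap\mathcal T_n\cap\mathcal G_n$ by $e^{-cV/2}$, with probability at least $1-\gamma-o(1)$. The sets $\mathcal G_n$ are typical for large $M'$, and $\gamma$ is arbitrary. ∎

#### A.2.3 Proof of Theorem 3

**Step 1: the truth.** Take two disjoint closed balls in the open left half of $\mathcal B$. Let $\chi_0$ be smooth with $|\chi_0|\le1$, positive inside the first ball, negative inside the second, and zero elsewhere. Let $0\le\chi\le1$ be a nonzero smooth bump, and arrange that $\chi_0=1$ on its support. For $\Lambda\ge1$, put
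$$\psi_j=\chi\cos(2^js^{(1)}),\qquad A_j=\Lambda2^{-j\beta},\qquad\phi^*=\chi_0+\sum_{j\ge j_0}A_j\psi_j,\qquad a^*=1,$$
where $j_0$ is so large that $\sum_{j\ge j_0}A_j\le1/2$. The lacunary series lies in $\mathcal C^\beta$. Condition 1 holds with $w=\phi^*+\upsilon_0\chi_1$, where $\chi_1\in C_c^\infty$ equals $1$ and $-1$ on the two balls and has $|\chi_1|<1$ elsewhere.

Put $x=\Lambda\ell^\beta\asymp\delta$ and $j_*=\lfloor\log_2(1/\ell)\rfloor$. Let $J=\{j:|j-j_*|\le N\}$. In this proof, $C$ and $c$ do not depend on $\Lambda$, $N$, or the parameters $t,\eta$ below. Limits are taken with these four fixed. Define
$$\kappa=Eh'(X[\phi^*])^2\in[c,1],\qquad\nu=\tfrac12\int\chi^2,\qquad z_j=\frac{A_j}{1+n\kappa2^{-2mj}},$$
$$z=\sum_{j\in J}z_j\psi_j,\qquad\mathcal E=n\kappa\nu\sum_{j\in J}A_jz_j.$$
Since $0<\beta<m$, we have $\sum_Jz_j\le Cx$, $z_{j_*}\ge cx$ and $\mathcal E\le Cnx^2$.

The frequencies in $J$ are $o(p^{1/d})$. Poisson summation and the rapid decay of the Fourier transforms of $\chi$ and $\chi^2$ show that, for $i,j\in J$, each of
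$$\langle\psi_i,\psi_j\rangle_\mu,\qquad2^{-m(i+j)}\langle\psi_i,\psi_j\rangle_H,\qquad2^{m(i+j)}\operatorname{Cov}\big(\langle G,\psi_i\rangle_\mu,\langle G,\psi_j\rangle_\mu\big)$$
equals $\nu1\{i=j\}+o(1)$. For the third quantity, the aliased terms have $H^{-m}$ norm $O(p^{-m/d})=o(\ell^m)$. Likewise, the $\mu$-inner products of $\psi_j$ with $1$, with $\chi$, and with $\psi_i$ for $i<j_*-N$ decay faster than any power of $n$. Bounding the frequencies above $J$ in the supremum norm, we obtain
$$\big|n\kappa\langle\phi^*+\upsilon,z\rangle_\mu-\mathcal E\big|\le C2^{-N\beta}nx^2,\qquad q(\phi^*,z)=O(x^2).\tag{13}$$

Write $D_z$ for $D_{(0,z)}$. Subtracting an $O(x^2)$ multiple of $\phi^*$ from $z$ makes $X[z]$ independent of $X[\phi^*]$. Therefore
$$E(D_vD_z)=\kappa\,q(v_1,z)+O(x^2|v|).\tag{14}$$

**Step 2: parameters with few false positives.** Let $\mathcal N_n$ be the set on which $|v|\le Mx$, $\phi=G-\upsilon$ on the support of $\chi$, and $\mu\{s^{(1)}>1/2,\ \phi\ne0\}<\eta$. Since $\beta>d/2$, Lemmas 3 and 4 and symmetry reduce the theorem to $\mathfrak m(\mathcal N_n)/\mathfrak m\to0$. The constant $M$ may depend on $\Lambda$.

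On $\mathcal N_n$, Cauchy–Schwarz gives $|\langle\phi,z\circ\iota\rangle_\mu|\le CM\sqrt\eta\,x^2$. Hence
$$q(v_1,z)\le\langle G,z\rangle_\mu-\langle\phi^*+\upsilon,z\rangle_\mu+CM\sqrt\eta\,x^2.$$
Let $U=\sum_i\varepsilon_iD_z(X_i)$, which is $O_P(\sqrt n\,x)$. By (8) and (14),
$$E(e^UL_\theta)=\big[Ee^{F_vD_z+D_z^2/2}\big]^n=\exp\big\{n\kappa q(v_1,z)+\tfrac12n\kappa\|z\|_\mu^2+o(nx^2)\big\}.$$
Insert the bound on $q(v_1,z)$ and integrate the Gaussian variable $\langle G,z\rangle_\mu$ over the whole prior. By (13), the leading exponent is
$$\tfrac12n\kappa\nu\sum_Jz_j^2(1+n\kappa2^{-2mj})-\mathcal E=-\tfrac12\mathcal E.$$
By Markov's inequality, with high probability,
$$\log\mathfrak m(\mathcal N_n)\le-\tfrac12\mathcal E+C\big(2^{-N\beta}+M\sqrt\eta\big)nx^2.\tag{15}$$

**Step 3: a false region does better.** For $0<t<1$, put
$$g=tz_{j_*}(\chi+\psi_{j_*})\circ\iota\ge0,\qquad\bar\phi=\chi_0+\sum_{j=j_0}^{j_*+N}A_j\psi_j-z+g.$$
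Choose $\chi_2\in C_c^\infty$ with $|\chi_2|\le1$, equal to $\chi_1$ on the two balls and to one on the reflected support of $\chi$. Then $\bar w=\upsilon\chi_2+\bar\phi$ satisfies $T_\upsilon\bar w=\bar\phi$. The function $g$ is $H$-orthogonal to every $\psi_j$, and $\upsilon\le C\sqrt n\,x/\Lambda$. Thus
$$\|\bar w\|_H^2\le\nu\sum_J(A_j-z_j)^22^{2mj}+C\big(t^2+2^{-N(m-\beta)}+\Lambda^{-1}\big)nx^2.$$

Consider the event $\|G-\bar w\|_\infty\le\ell^\beta$, $|a-1|\le1/n$. On it, $v_1$ is uniformly within $C(2^{-N\beta}+\Lambda^{-1})x$ of $g-z$. Also $q(g,z)=\rho t\nu z_{j_*}^2\{1+o(1)\}$. By (8) and (14),
$$n\|F_v\|_2^2\le n\kappa\nu\sum_Jz_j^2-c\rho t\,nx^2+C\big(t^2+2^{-N\beta}+\Lambda^{-1}\big)nx^2.$$
The leading terms of the last two displays add up to $\mathcal E$. The small-ball exponent is at most $C\ell^{-\beta d/\alpha}\le CV\le Cnx^2/\Lambda^2$. So (F1) and (F2b) give, with high probability,
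$$\log\mathfrak m\ge-\tfrac12\mathcal E+\big\{c\rho t-C\big(t^2+2^{-N\min(\beta,m-\beta)}+\Lambda^{-1}\big)\big\}nx^2.\tag{16}$$
Choose $t$ small, then $N$ and $\Lambda$ large, and finally $\eta$ small. Comparing (15) and (16) gives $\mathfrak m(\mathcal N_n)/\mathfrak m\le e^{-c'B}$ with high probability, for some $c'>0$. ∎

#### A.2.4 Proof of Theorem 4

Let $\mathfrak m_1$ and $\mathfrak m_2$ be the marginal likelihood ratios with one and two units and the same $\sigma$. The prior probability that a unit is not live is bounded below. So the posterior probability of at most one live unit is at most $C\mathfrak m_1/\mathfrak m_2$.

Pass to a subsequence on which $\upsilon^2/V$ converges, and use the notation of A.2.2 with $r=1$. Put $I_t=E_u\tilde L(\sqrt t\,u)$. Apply (11) with $c=0$ and $\mathcal A_n$ the whole space. Since the symmetric copies of $\mathcal T_n\cap\mathcal G_n$ are jointly typical, with high probability
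$$\mathfrak m_1\le e^{-E_n+\gamma V}I_1.$$

For $\mathfrak m_2$, write the truth as two identical units with output weights $a^*/2$. Recenter both fields at $\bar w$. The centered fields are $\bar\xi\pm\xi'$, where $\bar\xi$ and $\xi'$ are independent and distributed as $\xi/\sqrt2$. The linearization of this network is $D_v$ with
$$v=\big(a_1+a_2-a^*,\ (\phi_1+\phi_2)/2-\phi^*\big).$$

Apply Step 4 of A.2.2 with $\bar\xi$ in place of $\xi$. In the event $\mathcal A$, require $|a_i-a^*/2|\le1/n$ and also $\|\xi'\|_\infty\le N\epsilon$. The last requirement costs a further factor $\exp(-CN^{-d/\alpha}V)$. On $O$ the field $\xi'$ cancels from $v$. Off $O$, $y_1$ is the average of the two functions $T_\upsilon(\bar w+\bar\xi^{\rm out}\pm\xi')-\phi^*$. So again $|y|\le C\epsilon/N$ for small $\tau$.

On the set where the linearized posterior concentrates, each unit separately is within $O(\epsilon)$ of its true value, so Lemma 5 applies. Both centered fields tend to zero uniformly, so Step 1 applies to each. Hence, for small $\tau$ and with probability at least $1-\gamma$,
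$$\mathfrak m_2\ge e^{-2E_n-\gamma V}I_{1/2}.$$

Let $1+\lambda_i$ be the eigenvalues of $\Omega$. Given the images, there are independent standard normal $\zeta_i$ with
$$\log I_t=\frac12\sum_i\Big\{\frac{t\lambda_i}{1+t\lambda_i}\zeta_i^2-\log(1+t\lambda_i)\Big\}.$$
Put $W=\sum_i\min(1,\lambda_i^2)$. The conditional mean of $\log(I_{1/2}/I_1)$ is
$$\sum_i\int_{\lambda_i/2}^{\lambda_i}\frac{x\,dx}{2(1+x)^2}\ge cW,$$
and its conditional variance is at most $CW$.

It remains to bound $W$ from below. Fix a cube contained in $P_1$ for all small $\tau$. Fill it with $J$ of the orthonormal bumps $\psi_j$ from A.1.6, of width $t_0=C_1(na^{*2})^{-1/(2m)}$. Then $J\asymp|a^*|^{d/m}V$. Lemma 4(a), applied with output weight one, gives
$$n\big\|D_{(0,\sum_jx_j\psi_j)}\big\|_2^2\ge c\,na^{*2}t_0^{2m}|x|^2\ge2|x|^2$$
for a large $C_1$ that does not depend on $a^*$ or $\tau$.

The matrix $\mathbf A=(D_{(0,\psi_j)}(X_i))_{i,j}$ has independent rows that are sub-Gaussian relative to their covariance. Their sample covariance therefore has relative operator error $O_P(\sqrt{J/n})=o_P(1)$ (Vershynin, 2018, Theorem 4.7.1). So all $J$ singular values of $\mathbf A$ are at least one with high probability. Since $\Omega\succeq\mathrm{Id}+\mathbf A\mathbf A^\top$, we get $W\ge J$.

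Finally, $E_n=\upsilon^2\operatorname{Cap}_1/2+o(V)$. With probability at least $1-\gamma-o(1)$,
$$\log(\mathfrak m_2/\mathfrak m_1)\ge\big(c'|a^*|^{d/m}-3\gamma\big)V-\tfrac12\upsilon^2\operatorname{Cap}_1,$$
where $c'$ does not depend on $a^*$ or $\gamma$. Take $c=2c'/\operatorname{Cap}_1$ and let $\gamma\to0$. ∎

#### A.2.5 Proof of Theorem 5

If $\beta>\alpha$, then $B=o(V)$. If $\beta\le\alpha$, then $B\ge V$, and $B=o(\upsilon^2+V)$ is equivalent to $B+V=o(\upsilon^2)$. Sufficiency in both parts therefore follows from Theorems 1 and 2.

For necessity, first suppose that $\upsilon^2\ge cn$ along a subsequence. The prior probability of any live unit is then at most $e^{-c'n}$. Take $a^*=1$ and $\phi^*=t\chi_0$, with $t$ so small that $\|f^*\|_2^2<c'/2$. By (F2a) and (F2b), the posterior concentrates on networks with no live unit.

Now let $\upsilon^2=o(n)$, and suppose the other condition fails. If $\beta\le\alpha$, then $\upsilon^2\le AB$ along a subsequence, and Theorem 3 proves necessity in (a). It does so in (b) as well. Indeed, given that exactly one unit is live, its posterior is the one-unit posterior conditioned on being live. In every other case $\operatorname{Err}=1$.

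If $\beta>\alpha$, only the condition in (b) can fail, and then $\upsilon^2\le AV$ along a subsequence. Apply Theorem 4 with $\phi^*=\chi_0$ and $|a^*|$ large. ∎

#### A.2.6 Proof of Corollary 6

For each $\theta$, the selected set differs from $R$ on a fraction at most $\operatorname{Err}(\theta)$ of the voxels. Hence
$$\omega_n:=p^{-1}\sum_j|\mathfrak p_j-1_R(s_j)|\le E(\operatorname{Err}\mid\mathbf D_n)\to0.$$
The rule selects every voxel with $\mathfrak p_j\ge1-\gamma$, so it misses at most $p\omega_n/\gamma$ voxels of $R$. Since $\liminf\mu(R)>0$, the selected set $\hat R$ has at least $cp$ voxels with high probability. Its number of false discoveries is at most
$$\sum_{j\in\hat R}(1-\mathfrak p_j)+p\omega_n\le\gamma|\hat R|+p\omega_n.$$
Divide by $|\hat R|$. ∎
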